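# Efficient Algorithms for Sparse Moment Problems with Optimal Moment Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate the first $2k-1$ moments of a $k$-spike mixture on the simplex $\Delta_{d-1}$ must be for efficient recovery within transportation distance $\epsilon\le 1/k$. No separation or minimum weight is assumed. Fan and Li gave a polynomial-time algorithm that needs accuracy $(\epsilon/(dk))^{O(k)}$ on one- and two-dimensional projections. We show that accuracy $c^k\min\{(k\epsilon)^{2k-1},\epsilon^2/d\}$ on polynomially many one-dimensional projections is enough, where $c>0$ is an absolute constant. The running time is polynomial in $d$, $k$ and $\log(1/\epsilon)$. Both terms are necessary, up to the value of $c$ and a logarithmic factor in the second. The main tool is a constructive extrapolation inequality for the Fourier transform of a sparse measure, which avoids the polynomial loss in resolution caused by random projection. We also give an $O(dk^2)$-time algorithm with the optimal exponent $2k-1$.

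## 1 Background

A $k$-spike mixture is a probability measure with at most $k$ support points. In the sparse moment problem, such a measure has to be recovered from noisy moments. We use the formulation of Fan and Li [FL], in which the mixture $\vartheta$ lies on the probability simplex $\Delta_{d-1}\subset\mathbb R^d$. Throughout, $k,d\ge2$ and $K=2k-1$. Fewer than $K$ moments do not determine $\vartheta$ in general [RSS].

**The sparse Hausdorff moment problem.** When $d=2$, the mixture lies on an interval and is called the $k$-coin model. The input is its first $K$ moments, each with error at most $\xi$. We call $\xi$ the *moment accuracy*. The output should be a $k$-spike mixture $\tilde\vartheta$ with $\operatorname{Tran}(\tilde\vartheta,\vartheta)\le\epsilon$, where $\operatorname{Tran}$ is the transportation distance for the $\ell_1$ norm.

**The sparse moment problem in higher dimensions.** For large $d$ there are too many moments to list, so the algorithm asks for moments of projections. A *query* is a vector $r\in[-1,1]^d$. The answer consists of numbers $M'_1,\dots,M'_K$ with
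$$\Big|M'_t-\int\langle r,x\rangle^t\,d\vartheta(x)\Big|\le\xi .$$
The errors may be adversarial. We ask for the largest $\xi$ that a polynomial-time algorithm can tolerate.

### 1.1 Applications and connections to prior work

In mixture learning, accuracy $\xi$ costs about $\xi^{-2}$ samples. A factor of $k$ or $d$ lost in the recovery error is therefore raised to a power of order $k$ in the sample size. Section 6 discusses this for topic models.

The problem is also related to super-resolution. The efficient high-dimensional algorithms of Huang and Kakade [HK] and Kalavasis et al. [KKLZ] use a frequency range that depends on the separation of the spikes. Recent polynomial-time algorithms for Gaussian mixtures without separation [HC, DD] aim at the density of the observations, which is a weaker target than the mixing measure. In [HC], $k$ is fixed.

## 2 Our Contributions

**Higher dimensions.** Wu and Yang [WY] obtained the optimal exponent $2k-1$ on the line. Without separation, Li et al. [LRSS] and Doss et al. [DWYZ] treat higher dimensions using exponentially many directions. Fan and Li [FL] achieved polynomial time. Their analysis gives error $O(d^2k^{3.5}\xi^{1/(8k-4)})$. Table 1 compares these results with ours.

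| Reference | Projections | Moment accuracy | Running time |
|---|---|---|---|
| [LRSS] | $(k/\epsilon)^{O(k)}$ lines | $(\epsilon/k)^{O(k^2)}$ | $(k/\epsilon)^{O(k^2)}$ |
| [DWYZ] | $(k/\epsilon)^{O(k)}$ lines | $(\epsilon/\mathrm{poly}(k))^{2k-1}$ | $(k/\epsilon)^{O(k)}$ |
| [FL] | 1 line, $d$ planes | $(c\epsilon/(d^2k^{3.5}))^{8k-4}$ | $O(dk^3)$ |
| Theorem 2.3 | $d+1$ lines | $(c\epsilon/(d^2k^3))^{2k-1}$ | $O(dk^2)$ |
| **Theorem 2.1** | $\mathrm{poly}(k)$ lines | $(ck\epsilon)^{2k-1}$ | $\mathrm{poly}(k,\log\frac1\epsilon)$ |
| Theorem 2.2 | any number of lines | $(4k\epsilon)^{2k-1}$ is insufficient | any |

*Table 1. Recovery without separation, for $d\le k$ and $\epsilon\le 1/(4k)$.*

**Theorem 2.1 (Optimal accuracy).** *There is an absolute constant $c>0$ with the following property. Let $\vartheta$ be a $k$-spike mixture on $\Delta_{d-1}$, let $0<\epsilon\le1/k$, and suppose*
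$$\xi\le c^k\min\{(k\epsilon)^{2k-1},\ \epsilon^2/d\}.$$
*A randomized algorithm with $O(d^2)+\mathrm{poly}(k)$ adaptive queries and $\mathrm{poly}(d,k,\log(1/\epsilon))$ operations outputs a $k$-spike mixture $\tilde\vartheta$ on $\Delta_{d-1}$ such that $\operatorname{Tran}(\tilde\vartheta,\vartheta)\le\epsilon$ with probability at least $0.99$.*

For $d\le2^{O(k)}$ the requirement is simply $\xi\le(c'k\epsilon)^{2k-1}$. Compared with [FL], the exponent is divided by four, the dimension disappears, and $k$ moves from the denominator to the numerator.

**Theorem 2.2 (Lower bounds).** *Let $\epsilon\le1/(4k)$. In each of the following cases, no algorithm achieves error $\epsilon$ with probability $2/3$ on every input:*

1. *$\xi\ge(4k\epsilon)^{2k-1}$;*
2. *the algorithm makes at most $q$ queries and $\xi\ge108k^2\epsilon^2\log(20q)/d$.*

The first algorithm is slower than that of [FL]. It starts from a simpler one, which improves on [FL] in every column of Table 1.

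**Theorem 2.3 (Fast recovery).** *With $d+1$ nonadaptive queries and $O(dk^2)$ operations, one can output a $k$-spike mixture whose error is $O(d^2k^3\xi^{1/(2k-1)})$ with probability at least $0.99$.*

**Our techniques.** At the accuracy of Theorem 2.1, one-dimensional fits determine the Fourier transform of $\vartheta$ to within $e^{-\Omega(k)}$ on the cube $\|z\|_\infty\lesssim1/\epsilon$. Inverting the transform on this cube by smoothing gives error $\epsilon$ in each coordinate. We need error $\epsilon$ in total, so we first enlarge the set of known frequencies.

The functions $e^{\mathrm i\langle z,x\rangle}$ lie in the $k$-dimensional space $L^2(\vartheta)$. Suppose that, for $z$ in some ellipsoid, they lie exponentially close to a known subspace. We show that the same holds on a second, computable ellipsoid. Measured in the first ellipsoid, its semiaxes $\alpha_j$ satisfy $\sum_j\alpha_j^{-2}=O(1)$. Thus only a few directions resist extrapolation. We alternate this step with a reweighting that adapts the ellipsoid to the $\ell_1$ norm. At the end we can sample from $\vartheta$, blurred by noise of expected $\ell_1$ norm $O(\epsilon)$.

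Several ingredients come from earlier work:

- Gauss quadrature and Newton interpolation are used as in [WY].
- Matching projections along nearby directions goes back to [KMV] and also appears in [WY].
- The extrapolation step uses an estimate of Gil' [G] for matrix exponentials.
- We thin out sets of frequencies by the recombination method of Litterer and Lyons [LL].
- Compressed multiplication operators underlie the matrix pencil method. Our use of them is close in spirit to the implicit moment computations of [LiL, DK].
- The reweighting resembles iteratively reweighted least squares. The sampler is a sequential measurement in the sense of quantum mechanics.

## 3 Preliminaries

For $p=1,2$, let $\operatorname{Tran}_p(\mu,\nu)$ be the minimum of $(\mathbb E\|x-y\|_1^p)^{1/p}$ over all couplings. Thus $\operatorname{Tran}=\operatorname{Tran}_1\le\operatorname{Tran}_2$. If a closed set contains the support of $\mu$, moving each spike of $\nu$ to a nearest point of that set at most doubles $\operatorname{Tran}(\mu,\nu)$.

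We write $|\mu|$ for total mass, $\mu_r$ for the law of $\langle r,x\rangle$, and $\hat\mu(z)=\int e^{\mathrm i\langle z,x\rangle}d\mu$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The coordinate vectors are $e_s$.

Put $n=\max(k,n_0)$, where $n_0$ is a large absolute constant. Exponents in $n^{O(1)}$ are absolute. We choose $n_0$ after these exponents, and $c$ after $n_0$. In Theorem 2.1 it suffices to obtain error $O(\epsilon)$, because rescaling $\epsilon$ only changes $c$.

As in [FL], we count operations on real numbers and allow $O(k^2)$ of them for finding the roots of a degree-$k$ polynomial. In Theorem 2.1 we also treat elementary functions, Hermitian eigendecomposition, linear programming and sampling from a fixed univariate density as exact polynomial-time primitives. We do not analyze bit complexity.

## 4 An Efficient Algorithm for the $k$-Coin Problem

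The algorithm adds a small multiple of Lebesgue measure to the data and then computes a Gauss quadrature.

**Lemma 4.1.** *Let $\mu$ be a probability measure on $[-1,1]$ whose first $K$ moments are known to within $\xi>0$. In $O(k^2)$ operations one can find a $k$-spike mixture $\nu$ on $[-1,1]$ whose first $K$ moments are within $\xi'=4\cdot6^K\xi$ of those of $\mu$.*

*Proof.* Define a linear functional on polynomials of degree at most $K$ by $\mathcal E(1)=0$ and $\mathcal E(x^t)=M'_t-\int x^td\mu$. With $L_j$ the Legendre polynomials,
$$\mathcal E(f)=\int_{-1}^1fq\,dx,\qquad q=\sum_{j=1}^K(j+\tfrac12)\mathcal E(L_j)L_j .$$
By the three-term recurrence, the absolute values of the coefficients of $L_j$ sum to at most $3^j$. Hence $|q|<\beta:=6^K\xi$ on $[-1,1]$.

So $\mu+(q+\beta)\,dx$ is a positive measure with infinite support and mass $1+2\beta$. Its moments are the known numbers $M'_t+\beta\int_{-1}^1x^tdx$. After normalization they are within $4\beta$ of the moments of $\mu$. Let $\nu$ be the $k$-point Gauss quadrature of the normalized measure. It has positive weights, nodes in $[-1,1]$, and the same first $K$ moments. Chebyshev's algorithm, one root computation and Christoffel's formula produce it in $O(k^2)$ operations [Ga]. ∎

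**Lemma 4.2.** *Let $\mu,\nu$ be $k$-spike mixtures on $[-1,1]$ whose first $K$ moments differ by at most $\xi'$. If $T\ge K/2$ and $f\in C^K$ satisfies $|f^{(j)}|\le T^j$ for $1\le j\le K$, then*
$$\Big|\int f\,d(\mu-\nu)\Big|\le\xi'(2eT/K)^K. \tag{1}$$
*Moreover, $\operatorname{Tran}_2(\mu,\nu)\le6eK\xi'^{1/K}$.*

*Proof.* Interpolate $f$ in Newton form on the at most $2k$ support points. The divided difference of order $j$ has modulus at most $T^j/j!$. The $j$th Newton polynomial has coefficients of total modulus at most $2^j$. The integral is therefore at most $\xi'\sum_{j\le K}(2T)^j/j!\le\xi'(2T/K)^Ke^K$.

Now take a gap of length $g$ between consecutive support points, and let $D$ be the difference of the distribution functions on it. Convolve a unit step at its midpoint with $2k$ centered uniform densities of width $g/(2k)$. The result satisfies the hypothesis with $T=3K/g$. So $|D|\le\min\{1,(\delta/g)^K\}$, where $\delta=6e\xi'^{1/K}$, and hence $g|D|^{1/2}\le\delta$. The monotone coupling crosses this gap with probability $|D|$. Apply Minkowski's inequality to the sum over the at most $K$ gaps. ∎

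**Corollary 4.3.** *For $\epsilon\le1/k$, accuracy $(ck\epsilon)^{2k-1}$ and $O(k^2)$ operations suffice for the $k$-coin problem.*

*Proof.* Fix a probability density with finite first moment whose Fourier transform is supported in $[-1,1]$. Convolve a 1-Lipschitz function $f$ with this density at scale $\epsilon$, and call the result $f_\epsilon$. Then $|f-f_\epsilon|=O(\epsilon)$, and Bernstein's inequality gives $|f_\epsilon^{(j)}|\le\epsilon^{1-j}$. Apply (1) to $f_\epsilon/\epsilon$ with $T=1/\epsilon$. ∎

## 5 Efficient Algorithms for Higher Dimensions

### 5.1 A Fast Algorithm

The algorithm subtracts the quantile functions of nearby projections. It never has to match individual spikes.

**Lemma 5.1.** *Let $\mu$ be a $k$-spike mixture on $\mathbb R^N$, and put $\Lambda=1000k^2N$. Suppose that for any $r\in[-1,1]^N$ we can obtain a $k$-spike mixture $\nu_r$ with $\operatorname{Tran}_2(\mu_r,\nu_r)\le\delta$. With $N+1$ such calls and $O(Nk\log k)$ operations, we can find a vector $r\in[-1,1]^N$ and a $k$-spike mixture $\nu_0$ such that, with probability $0.999$,*
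$$|\langle r,x-x'\rangle|\ge\|x-x'\|_1/\Lambda\quad\text{for all spikes }x,x'\text{ of }\mu, \tag{2}$$
*and $\operatorname{Tran}_2(\mu,\nu_0)\le6N\Lambda\delta$.*

*Proof.* Draw $r$ uniformly from $[-\frac12,\frac12]^N$. For $u\ne0$ we have $\Pr[|\langle r,u\rangle|\le\alpha\|u\|_\infty]\le2\alpha$. A union bound gives (2).

Put $h=1/(2\Lambda)$. By (2), the directions $r$ and $r+he_s$ all order the spikes in the same way. Let $x(t)$, for $t\in(0,1)$, be the spike at quantile $t$ in this order. Let $q_0$ and $q_s$ be the quantile functions of $\nu_r$ and $\nu_{r+he_s}$. They are within $\delta$ in $L^2$ of $\langle r,x(t)\rangle$ and $\langle r+he_s,x(t)\rangle$. So the vector $y(t)$ with coordinates $(q_s(t)-q_0(t))/h$ is within $4N\Lambda\delta$ of $x(t)$ in $L^2(\ell_1)$.

For uniform $t$, let $\nu_0$ be the law of $\mathbb E[y\mid q_0]$. This variable takes at most $k$ values, and it is within $4N\Lambda\delta$ of $\mathbb E[x\mid q_0]$. Let $t'$ be a conditionally independent copy of $t$ given $q_0(t)$. By Jensen's inequality and (2),
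$$\|x-\mathbb E[x\mid q_0]\|_{L^2(\ell_1)}\le\Lambda\|\langle r,x(t)-x(t')\rangle\|_{L^2}\le2\Lambda\delta .\qquad∎$$

*Proof of Theorem 2.3.* Lemmas 4.1 and 4.2 supply $\nu_r$ with $\delta=O(k\xi^{1/K})$. Apply Lemma 5.1 with $N=d$, and move each output spike to a nearest point of the simplex. ∎

### 5.2 An Algorithm with Optimal Accuracy

We rescale so that the target error is a constant. A *line oracle* for a $k$-spike mixture $\mu$ on $\mathbb R^N$ takes $r\in[-1,1]^N$ and returns a $k$-spike mixture $\nu_r$ such that
$$\operatorname{Tran}_2(\mu_r,\nu_r)\le n^2,\qquad|\hat\mu(tr)-\hat\nu_r(t)|\le e^{-51n}\quad(|t|\le1000).$$

> **Algorithm 1: Recovery in high dimension**
> 1. Reduce the dimension to $N\le n^2$ and set up a line oracle (Lemma 5.2).
> 2. Split the mixture into pieces of diameter $n^{O(1)}$ (Lemma 5.3).
> 3. Draw slightly blurred samples from each piece (Proposition 5.4).
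> 4. Reduce the samples to $k$ points by $k$-median clustering, and map them back to the simplex.

**Lemma 5.2.** *Under the hypotheses of Theorem 2.1, with $O(d^2)$ queries we can find a subspace $E\subset\mathbb R^d$, with orthogonal projection $\Pi$, and a linear map $\Phi:E\to\mathbb R^N$, $N\le n^2$. With probability $0.999$ they satisfy the following.*

1. *$\int\|x-\Pi x\|_1d\vartheta\le\epsilon$, and $\frac12\|x\|_1\le\|\Phi x\|_1\le\|x\|_1$ on $E$.*
2. *The law $\mu$ of $\Phi\Pi x/\epsilon$, for $x\sim\vartheta$, has a line oracle that uses one query per call.*

**Lemma 5.3.** *Suppose we have a line oracle for $\mu$, with $N\le n^2$. In polynomial time and with probability $0.998$, we can find a positive measure $\nu_{\rm light}$ with at most $k$ spikes, and at most $k$ weights $m_J$ and centers $c_J$, with the following properties. There are measures $0\le\mu_J\le\mu$ such that:*

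1. *$|\mu_J|\ge n^{-O(1)}$, and $\mu_J$ is supported within $\ell_1$ distance $\varrho=n^{O(1)}$ of $c_J$;*
2. *for $\|z\|_\infty\le500$, we can evaluate $\hat\mu_J(z)$ to within $e^{-50n}$ using $n^{O(1)}$ calls;*
3. *$\nu_{\rm light}+\sum_Jm_J\mu_J/|\mu_J|$ is a probability measure within transportation distance $O(1)$ of $\mu$.*

The main step is the following dimension-free result on super-resolution.

**Proposition 5.4 (The local problem).** *Let $\mu$ be a positive measure on $\mathbb R^N$, $N\le n^2$, with at most $n$ spikes, all of norm $n^{O(1)}$. Suppose that $n^{-O(1)}\le|\mu|\le1$ and that $\hat\mu(z)$ can be evaluated to within $e^{-50n}$ for $\|z\|_\infty\le500$. With $n^{O(1)}$ evaluations and operations, we can build a polynomial-time sampler whose output is within total variation distance $e^{-n/2}$ of $x+\zeta$. Here $x\sim\mu/|\mu|$, and $\mathbb E\|\zeta\|_1$ is bounded by an absolute constant.*

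Proposition 5.4 is proved in Appendix A, and the two lemmas in Appendix B.

*Proof of Theorem 2.1.* Apply Lemmas 5.2 and 5.3. Apply Proposition 5.4 to each $\mu_J$, taking $c_J$ as the origin. Draw $m=\lceil k\varrho^2\rceil$ samples, and let $\nu_J$ be their empirical law.

Outside an event of probability $kme^{-n/2}$, we may treat all samples as exact samples of $x+\zeta$. For exact samples,
$$\mathbb E\operatorname{Tran}(\nu_J,\mu_J/|\mu_J|)\le\mathbb E\|\zeta\|_1+\varrho\sqrt{k/m}=O(1).$$
By Markov's inequality, $\nu=\nu_{\rm light}+\sum_Jm_J\nu_J$ is within $O(1)$ of $\mu$ with probability $0.998$.

Since $\mu$ has $k$ spikes, the optimal $k$-median cost of $\nu$, with centers in its support, is at most $2\operatorname{Tran}(\mu,\nu)$. Weighted metric $k$-median has a polynomial-time constant-factor approximation [JV]. It gives a $k$-spike mixture within $O(1)$ of $\nu$, and hence of $\mu$.

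Move the spikes of this mixture to nearest points of $\Phi(E)$, apply $\epsilon\Phi^{-1}$, and move the results to nearest points of $\Delta_{d-1}$. By Lemma 5.2(1), the error is $O(\epsilon)$. The total failure probability is below $0.01$. ∎

## 6 Applications to Topic Models

A $K$-snapshot is obtained by drawing $x\sim\vartheta$ and then drawing words $s_1,\dots,s_K$ independently from $x$.

**Corollary 6.1.** *For $\epsilon\le1/k$, Algorithm 1 learns $\vartheta$ to error $\epsilon$, with probability $0.98$, from $(C/(k\epsilon))^{4k-2}+\mathrm{poly}(d/\epsilon)$ snapshots. Here $C$ is an absolute constant. Apart from computing sample averages, it uses $\mathrm{poly}(d,k,\log(1/\epsilon))$ operations.*

*Proof.* The product $r_{s_1}\cdots r_{s_t}$ lies in $[-1,1]$ and is an unbiased estimate of the $t$th moment of $\vartheta_r$. The proof of Lemma 5.2 needs accuracy $c^k\epsilon^2/d$ only for $O(d^2)$ fixed queries. By Hoeffding's inequality, these cost $2^{O(k)}d^2\epsilon^{-4}\log d\le2^{O(k)}+\mathrm{poly}(d/\epsilon)$ snapshots. The other $\mathrm{poly}(k)$ queries need only accuracy $c^k(k\epsilon)^K$. Answer each of them with fresh snapshots. ∎

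For $\epsilon=\Theta(1/k)$ the first term is $2^{O(k)}$. This matches the $2^{\Omega(k)}$ lower bound of [RSS], while the bound of [FL] is $2^{O(k\log k)}$.

## 7 Concluding Remarks

For $d\le2^{O(k)}$ and $\epsilon\le1/(4k)$, polynomial-time algorithms and unrestricted algorithms need the same moment accuracy, namely $(\Theta(k\epsilon))^{2k-1}$. Our constant $c$ is very small, and we have not optimized the degree of the running time. We leave open whether $O(dk^2)$ operations suffice at the optimal accuracy, and what the optimal accuracy is when $\epsilon\gg1/k$.

---

# Appendix

## A An Algorithm for the Local Problem

Write $\mu=\sum_{i\le n}w_i\delta_{x_i}$, allowing zero weights. Define
$$\psi_z=\big(\sqrt{w_i}\,e^{\mathrm i\langle z,x_i\rangle}\big)_{i\le n}\in\mathbb C^n,\qquad X_v=\operatorname{diag}(\langle v,x_i\rangle).$$
Then $\|\psi_z\|\le1$, $\psi_{z+v}=e^{\mathrm iX_v}\psi_z$ and $\psi_z^*\psi_{z'}=\hat\mu(z'-z)$.

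For a positive definite $N\times N$ matrix $S$, put
$$\mathcal B(S)=\{S^{1/2}u:\|u\|\le1\}+\{v:X_v=0\},\qquad z(g)=\frac{S^{1/2}g}{10\sqrt n}.$$
Adding a vector with $X_v=0$ does not change $\psi_z$.

Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and let $g_\parallel$ be its projection onto the span of the vectors $S^{1/2}x_i$. Then $\psi_{z(g)}$ depends only on $g_\parallel$, and
$$\mathbb Ee^{\|g_\parallel\|^2/4}\le2^{n/2},\qquad\Pr[z(g)\notin\mathcal B(S)]\le\Pr[\|g_\parallel\|^2>100n]\le e^{-24n}. \tag{3}$$
These bounds remain true if a fixed set of coordinates of $g$ is first set to zero.

### A.1 An Extrapolation Inequality

The first lemma is a form of Gil's estimate [G]. We include its proof.

**Lemma A.1.** *If a square matrix $Z$ has real eigenvalues, then $\|e^{\mathrm iZ}\|\le\exp(\frac32\|Z-Z^*\|_F^{2/3})$.*

*Proof.* In a Schur basis, $Z$ is a real diagonal matrix plus a strictly upper triangular matrix $U$. We have $b:=\|U\|_F\le\|Z-Z^*\|_F$. Let $|U|$ be the entrywise modulus of $U$, and let $c_j$ be the norm of its $j$th column.

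For a unit row vector $y$, let $a_t(j)$ be the squared norm of the first $j$ entries of $y|U|^t$. Cauchy–Schwarz gives $a_t(j)\le\sum_{i\le j}c_i^2a_{t-1}(i-1)$. Therefore
$$\big\||U|^t\big\|^2\le\sum_{i_1<\dots<i_t}c_{i_1}^2\cdots c_{i_t}^2\le b^{2t}/t!.$$
The $t$th term of the Dyson expansion of $e^{\mathrm iZ}$ is an integral over a simplex of volume $1/t!$. The integrand is a product of $t$ copies of $U$ and of diagonal unitary matrices, so it is entrywise dominated by $|U|^t$. Thus
$$\|e^{\mathrm iZ}\|\le\sum_t\frac{b^t}{(t!)^{3/2}}\le\Big(\sum_t\frac{b^{2t/3}}{t!}\Big)^{3/2}.\qquad∎$$

Given $S$ and $\lambda\ge e^{-5n}$, define
$$\rho=\mathbb E[\psi_{z(g)}\psi_{z(g)}^*]+\lambda^2I,\qquad D_j=\mathbb E[g_j\psi_{z(g)}\psi_{z(g)}^*],\qquad Q_{ij}=\operatorname{tr}(\rho^{-1}D_i\rho^{-1}D_j). \tag{4}$$

**Lemma A.2 (Extrapolation).** *The matrix $Q$ is real and positive semidefinite, and $\operatorname{tr}Q\le100n^2+1$. For every $h\in\mathbb R^N$, the frequency $v=z(h)$ satisfies*
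$$\psi_v\psi_v^*\preceq\Gamma^2\rho,\qquad\Gamma=\exp\big(n^{3/4}+\tfrac32(h^\top Qh)^{1/3}\big).$$

*Proof.* Put $a(g)=\rho^{-1/2}\psi_{z(g)}$ and $Y_j=\mathbb E[g_jaa^*]$. Then $Q$ is the Gram matrix of the Hermitian matrices $Y_j$. We have $\mathbb Eaa^*\preceq I$, $\mathbb E\|a\|^2\le n$ and $\|a\|^2\le e^{10n}$.

The map $f\mapsto\mathbb E[fa]$ is a contraction from Gaussian $L^2$ to $\mathbb C^n$. Applying it to each column of $Y_j$ gives $\|Y_j\|_F^2\le\mathbb E[g_j^2\|a\|^2]$. The trace of $Q$ does not change when the coordinates of $g$ are rotated. Also $Y_j=0$ if $a$ does not depend on $g_j$. By (3),
$$\operatorname{tr}Q\le\mathbb E\big[\|g_\parallel\|^2\|a\|^2\big]\le100n^2+e^{10n}\,\mathbb E\big[\|g_\parallel\|^2\mathbf 1_{\|g_\parallel\|^2>100n}\big]\le100n^2+1 .$$

Next, $e^{\mathrm itX_v}\rho e^{-\mathrm itX_v}=\mathbb E[\psi_{z(g+th)}\psi_{z(g+th)}^*]+\lambda^2I$. Differentiating at $t=0$ and integrating by parts gives $\mathrm i(X_v\rho-\rho X_v)=\sum_jh_jD_j$. The matrix $Z=\rho^{-1/2}X_v\rho^{1/2}$ has real eigenvalues and therefore satisfies the hypothesis of Lemma A.1. Moreover $\mathrm i(Z-Z^*)=\sum_jh_jY_j$, so $\|Z-Z^*\|_F^2=h^\top Qh$. Hence
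$$\|\rho^{-1/2}e^{\mathrm iX_{z(h)}}\rho^{1/2}\|\le\exp\big(\tfrac32(h^\top Qh)^{1/3}\big). \tag{5}$$

By Markov's inequality, some vector $g_0$ has $\|a(g_0)\|^2\le3n$ and $g_0^\top Qg_0\le303n^2$. Write $\psi_v=e^{\mathrm iX_{z(h)}}e^{\mathrm iX_{z(-g_0)}}\psi_{z(g_0)}$ and apply (5) twice. This gives $\|\rho^{-1/2}\psi_v\|\le\Gamma$, which is the claim. ∎

### A.2 Learning a Matrix Model

For an orthogonal projection $P$ on $\mathbb C^n$ and a set $\mathcal Z$ of frequencies, define the *leak*
$$\ell(\mathcal Z)=\sup_{z\in\mathcal Z}\|(I-P)\psi_z\|.$$
The data determine $\psi_z$ and $X_v$ only up to a common unitary change of basis. Such a change affects neither $Q$ nor Lemma A.2.

**Lemma A.3.** *Let $V\succ0$ have diagonal entries at most $1$. With $n^{O(1)}$ evaluations and operations, we can compute a projection $P$, a vector $\tilde\psi$ and Hermitian matrices $\tilde X_1,\dots,\tilde X_N$ such that, after a unitary change of basis,*
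$$\ell(\mathcal B(V))\le e^{-3n},\qquad\|\tilde\psi-\psi_0\|\le e^{-6n},\qquad\|\tilde X_s-PX_{e_s}P\|\le e^{-6n}.$$

We call these objects a *model for $V$*.

*Proof.* **Step 1: coordinates.** Take $n^{O(1)}$ frequencies with $\|z\|_\infty\le250$. The Gram matrix $G$ of the vectors $\psi_z$ is known entrywise to within $e^{-50n}$. Let $\tilde G$ be a positive semidefinite matrix of rank at most $n$ that is nearest to the data in Frobenius norm. Factor it as the Gram matrix of vectors $\tilde\psi_z\in\mathbb C^n$. Write $\|\cdot\|_*$ for the trace norm. The Procrustes formula and the Powers–Størmer inequality give
$$\min_{U\text{ unitary}}\sum_z\|\tilde\psi_z-U\psi_z\|^2\le\|\tilde G^{1/2}-G^{1/2}\|_F^2\le\|\tilde G-G\|_*\le e^{-48n}.$$
So, in a suitable basis, all these vectors are known to within $e^{-24n}$.

**Step 2: a short cubature formula.** Put $S=300^2V$ and write $z(g)=\sum_jg_jv_j$. Then $\sum_jv_{js}^2\le900/n$ for each coordinate $s$. For a measure $\pi$ on frequencies, write $A(\pi)=\int\psi_z\psi_z^*\,d\pi$. We construct a positive measure $\pi$ of mass at most $1$, on $n^{O(1)}$ points of $[-200,200]^N$, such that
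$$\|A(\pi)-\mathbb E\psi_{z(g)}\psi_{z(g)}^*\|_F\le e^{-21n}. \tag{6}$$

Let $\gamma$ be distributed according to the $m$-point Gauss quadrature of the standard normal law. It is symmetric. Gauss quadrature underestimates the integral of any function with nonnegative $2m$th derivative. Together with Taylor's theorem, this gives
$$\mathbb E\cosh(t\gamma)\le e^{t^2/2},\qquad|\mathbb Ee^{\mathrm it\gamma}-e^{-t^2/2}|\le2(t^2/2)^m/m!.$$
Choose $m=n^{O(1)}$ so that the last bound is at most $e^{-22n}$ on an interval containing all numbers $\langle v_j,x_i-x_{i'}\rangle$.

Start with $\pi=\delta_0$. For $j=1,\dots,N$, do the following.

1. Convolve $\pi$ with the law of $\gamma v_j$.
2. Discard the points outside $[-200,200]^N$.
3. Apply Step 1 to the remaining points. By Carathéodory's elimination, reweight them so that at most $n^2+N+1$ keep positive weight, while preserving the integrals of $\tilde\psi_z\tilde\psi_z^*$, of $1$, and of each $\cosh(nz_s/5)$.

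At all times,
$$\int\cosh(nz_s/5)\,d\pi\le\exp\Big(\frac{n^2}{50}\sum_jv_{js}^2\Big)\le e^{18n}.$$
So each discarding step removes mass at most $2Ne^{-22n}$. Each reweighting changes $A(\pi)$ by at most $6e^{-24n}$ in Frobenius norm.

Convolution with the law of $g_jv_j$ multiplies the $(i,i')$ entry of $A(\pi)$ by $e^{-\langle v_j,x_i-x_{i'}\rangle^2/2}$. This is a contraction in Frobenius norm. Using $\gamma$ in place of $g_j$ adds error at most $e^{-22n}$. Summing the errors over $j$ proves (6).

**Step 3: the model.** Put $\eta=e^{-12n}$. Apply Step 1 to $0$, to the support points $z$ of $\pi$, and to their shifts $z+\eta e_s$. Work in the resulting basis, and set $\tilde\psi=\tilde\psi_0$. Define matrices $T$ and $T_s$ with columns
$$\sqrt{\pi(z)}\,\tilde\psi_z\qquad\text{and}\qquad\sqrt{\pi(z)}\,\frac{\tilde\psi_{z+\eta e_s}-\tilde\psi_z}{\mathrm i\eta}.$$
Since $\|X_{e_s}\|\le n^{O(1)}$, we have $\|T_s-X_{e_s}T\|\le n^{O(1)}e^{-12n}$.

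Let $P$ project onto the left singular vectors of $T$ with singular value at least $e^{-5n}$. The pseudoinverse $T^\dagger$ satisfies $TT^\dagger P=P$ and $\|T^\dagger P\|\le e^{5n}$. Take $\tilde X_s$ to be the Hermitian part of $PT_sT^\dagger P$. It has the stated accuracy.

Finally, apply Lemma A.2 to $S$ with $\lambda=e^{-5n}$. By (6) and the choice of $P$, we have $\|(I-P)\rho(I-P)\|\le3e^{-10n}$. A point $V^{1/2}u$ with $\|u\|\le1$ equals $z(h)$ with $\|h\|^2\le n/900$. Then $h^\top Qh\le n^3/8$, so $\Gamma\le e^n$. Hence $\ell(\mathcal B(V))^2\le3e^{-8n}$. ∎

For $v\in\mathbb R^N$, write $\tilde X_v=\sum_sv_s\tilde X_s$. These matrices need not commute. They still reproduce $\psi_z$ along any path on which the leak is small.

**Lemma A.4.** *Suppose that a convex set $\mathcal Z$ contains $0$ and all partial sums $u_1+\dots+u_j$. Then*
$$\big\|e^{\mathrm i\tilde X_{u_N}}\cdots e^{\mathrm i\tilde X_{u_1}}\tilde\psi-\psi_{u_1+\dots+u_N}\big\|\le n^{O(1)}\Big(1+\sum_j\|u_j\|\Big)\big(\ell(\mathcal Z)+e^{-6n}\big).$$

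*Proof.* The derivative of $e^{-\mathrm it\tilde X_u}P\psi_{z+tu}$ in $t$ has norm
$$\|PX_u(I-P)\psi_{z+tu}+(PX_uP-\tilde X_u)P\psi_{z+tu}\|.$$
When $z+tu\in\mathcal Z$, this is at most $n^{O(1)}\|u\|(\ell(\mathcal Z)+e^{-6n})$. Integration bounds $\|e^{\mathrm i\tilde X_u}P\psi_z-P\psi_{z+u}\|$ by the same quantity. The factors are unitary, so the errors add along the path. Removing $P$ at the two ends and replacing $\psi_0$ by $\tilde\psi$ costs at most $2\ell(\mathcal Z)+e^{-6n}$. ∎

Given $S$, write $z(g)=\sum_jg_jv_j$, and let $\tilde\psi(g)$ be the product in Lemma A.4 with $u_j=g_jv_j$. Define $\tilde\rho$, $\tilde D_j$ and $\tilde Q\succeq0$ by (4), with $\tilde\psi(g)$ in place of $\psi_{z(g)}$.

These expectations can be computed exactly in polynomial time, one coordinate of $g$ at a time. Indeed, let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $\tilde X_{v_j}$. In its eigenbasis, the map $A\mapsto\mathbb E[e^{\mathrm ig_j\tilde X_{v_j}}Ae^{-\mathrm ig_j\tilde X_{v_j}}]$ multiplies $A_{ii'}$ by $e^{-(\alpha_i-\alpha_{i'})^2/2}$. An extra factor $g_j$ inside the expectation multiplies this by $\mathrm i(\alpha_i-\alpha_{i'})$.

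### A.3 The Algorithm

Let $\kappa=10100$. Fix an absolute constant $W\ge\kappa^4$ so large that
$$W^{-1/8}+\sum_{i\ge0}W^{-(8/7)^i/8}\le\tfrac12 .$$
In the algorithm below, $\omega_l$ bounds the expected $\ell_1$ norm of centered noise with covariance $S_l^{-1}$. The aim is to bring it down to $W$.

> **Algorithm 2: Adaptive extrapolation**
>
> Set $S_0=I/4$ and $\lambda_0=e^{-2n}$. For $l=0,1,2,\dots$:
> 1. Let $F_l$ be diagonal with entries $\sqrt{(S_l^{-1})_{ss}}$. Set $\omega_l=\operatorname{tr}F_l$, $\ \theta_l=\max(\omega_l,W)^{-1/8}$ and $R_l=F_l^{-1}S_l^{-1}F_l^{-1}$.
> 2. Set $S_l'=S_l+\theta_l^2R_l$. Build a model for $V_l=\frac12I+\sum_{j\le l}\theta_jR_j$.
> 3. In this model, compute $\tilde Q$ for the pair $(S'_l,\lambda_l)$. Set $Q_l^+=\tilde Q+I/N$.
> 4. Set $S_{l+1}=\frac{\theta_l^3n^2}{100}\,S_l'^{1/2}(Q_l^+)^{-1}S_l'^{1/2}$ and $\lambda_{l+1}=\lambda_l\exp(\frac32\theta_ln+2n^{3/4})$.
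> 5. If $\omega_l\le W$, set $L=l$ and return $S_L$, $S_{L+1}$ and the current model.

### A.4 Error Analysis

Let $Q_l$ be the true matrix (4) for $(S'_l,\lambda_l)$. Call round $l$ *accurate* if $\|\tilde Q-Q_l\|\le1/N$. In an accurate round, $Q_l\preceq Q_l^+$ and $\operatorname{tr}Q_l^+\le101n^2$. Hence
$$\operatorname{tr}(S_l'S_{l+1}^{-1})\le\kappa\theta_l^{-3}. \tag{7}$$

**Lemma A.5.** *If round $l$ is accurate and $\omega_l>W$, then $\omega_{l+1}\le\omega_l^{7/8}$.*

*Proof.* Put $A=F_l^{-1/2}S_l^{-1}F_l^{-1/2}$. Then $F_l^{1/2}S'_lF_l^{1/2}=A^{-1}+\theta_l^2A\succeq2\theta_lI$. So (7) gives $\operatorname{tr}(F_l^{-1}S_{l+1}^{-1})\le\kappa\theta_l^{-4}$. By Cauchy–Schwarz,
$$\omega_{l+1}^2\le\omega_l\operatorname{tr}(F_l^{-1}S_{l+1}^{-1})\le\kappa\omega_l^{3/2}\le\omega_l^{7/4}.\qquad∎$$

**Lemma A.6.** *Every round is accurate, $L=O(\log\log n)$, and $\|S_L\|\le n^{O(\log\log n)}$. The returned model satisfies $\ell(\mathcal B(S_{L+1}))\le e^{-n-\sqrt n}$.*

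*Proof.* Suppose that round $l$ is reached and that all earlier rounds are accurate.

**Parameters.** Lemma A.5 gives $\omega_{l-1-i}\ge W^{(8/7)^i}$ for $0\le i<l$, while $\omega_0=2N$. Therefore
$$l=O(\log\log n),\qquad\sum_{j\le l}\theta_j\le\tfrac12,\qquad\lambda_{l+1}\le e^{-2n+3n/4+o(n)}\le e^{-n}.$$
Each $R_j$ has unit diagonal, so Lemma A.3 applies to $V_l$. Since $Q_j^+\succeq I/N$ and $\|R_j\|\le N$, we also have $\|S_l'\|\le n^{O(\log\log n)}$.

**The leak.** Use the model of round $l$. Put $\mathcal Z_i=\sum_{j=i}^l\theta_j\mathcal B(R_j)$, with $\mathcal Z_{l+1}=\{0\}$. We claim that
$$\ell(\mathcal B(S_i)+\mathcal Z_i)\le e^{-\sqrt n}\lambda_i \tag{8}$$
for $i\le l$, and also for $i=l+1$ if round $l$ is accurate. Comparing support functions of ellipsoids gives
$$\mathcal B(S_0)+\mathcal Z_0\subset\mathcal B(V_l),\qquad\mathcal B(S'_i)+\mathcal Z_{i+1}\subset\mathcal B(S_i)+\mathcal Z_i. \tag{9}$$
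The first inclusion uses Cauchy–Schwarz and $\frac12+\sum_j\theta_j\le1$. With Lemma A.3, it proves (8) for $i=0$.

Assume (8) for $i$, and assume that round $i$ is accurate. Let $z(\cdot)$ and $\rho$ refer to $(S'_i,\lambda_i)$. Up to a vector that does not affect $\psi$, each $v\in\mathcal B(S_{i+1})$ equals $z(h)$ with $h^\top Q_i^+h\le\theta_i^3n^3$. By Lemma A.2,
$$\psi_v\psi_v^*\preceq\Gamma_i^2\rho,\qquad\Gamma_i=\exp(\tfrac32\theta_in+n^{3/4}).$$
Conjugate this inequality by $(I-P)e^{\mathrm iX_u}$, where $u\in\mathcal Z_{i+1}$. Using (3), (8) and (9), we get
$$\|(I-P)\psi_{u+v}\|^2\le\Gamma_i^2\big(\mathbb E\|(I-P)\psi_{u+z(g)}\|^2+\lambda_i^2\big)\le3\Gamma_i^2\lambda_i^2\le e^{-2\sqrt n}\lambda_{i+1}^2 .$$
This proves the claim. In particular, $\ell(\mathcal B(S'_l))\le e^{-\sqrt n}\lambda_l$.

**Accuracy of round $l$.** Now let $z(\cdot)$, $\rho$, $a$ and $Y_j$ refer to $(S_l',\lambda_l)$, as in Lemma A.2. By (3), all partial sums of $z(g)=\sum_jg_jv_j$ lie in $\mathcal B(S_l')$, except on an event of probability $Ne^{-24n}$. Off this event we use Lemma A.4. On it we use $\|\tilde\psi(g)-\psi_{z(g)}\|\le3$ and Cauchy–Schwarz. This gives
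$$\beta^2:=\lambda_l^{-2}\,\mathbb E\big[(1+\|g\|^2)\|\tilde\psi(g)-\psi_{z(g)}\|^2\big]\le n^{O(\log\log n)}e^{-2\sqrt n}+n^{O(1)}e^{-8n}\le e^{-\sqrt n}.$$
Since $\|\rho^{-1/2}\|\le\lambda_l^{-1}$ and $\mathbb E\|a\|^2\le n$, Cauchy–Schwarz yields
$$\|\rho^{-1/2}\tilde\rho\rho^{-1/2}-I\|_F\le3\sqrt n\beta,\qquad\|\rho^{-1/2}\tilde D_j\rho^{-1/2}-Y_j\|_F\le3\sqrt n\beta .$$
The formula for $\tilde Q$ is unchanged when $\tilde\rho$ and all $\tilde D_j$ are multiplied on both sides by $\rho^{-1/2}$. Also $\|Y_j\|_F\le11n$. Hence $\|\tilde Q-Q_l\|\le n^{O(1)}\beta\le1/N$, and round $l$ is accurate.

The final assertion is (8) with $l=L$ and $i=L+1$. ∎

### A.5 Proof of Proposition 5.4

Run Algorithm 2. Diagonalize $S_L^{1/2}S_{L+1}^{-1}S_L^{1/2}=\sum_ja_jo_jo_j^\top$ in an orthonormal basis $(o_j)$. Set $v_j=S_L^{1/2}o_j$ and $b_j=S_L^{-1/2}o_j$. Then
$$x=\sum_j\langle v_j,x\rangle b_j,\qquad\sum_jb_jb_j^\top=S_L^{-1}.$$

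Let $\tau=(\theta_L^3/\kappa)^{1/2}$. This is an absolute constant, because $\theta_L=W^{-1/8}$. By (7) and $S_L\preceq S_L'$, we have $\tau^2\sum_ja_j\le1$. So $\sum_jt_jv_j\in\mathcal B(S_{L+1})$ for every $t\in[-\tau,\tau]^N$. For all such $t$, Lemmas A.4 and A.6 give
$$\big\|e^{\mathrm it_N\tilde X_{v_N}}\cdots e^{\mathrm it_1\tilde X_{v_1}}\tilde\psi-\psi_{\sum_jt_jv_j}\big\|\le e^{-n}. \tag{10}$$

Let $\phi(t)=\tau^{-1/2}\cos(\pi t/(2\tau))\mathbf 1_{|t|\le\tau}$, and let $f$ be its unitary Fourier transform. Then $f$ is real and even. Its square $f^2$ is a probability density with variance $\|\phi'\|_2^2=(\pi/(2\tau))^2$. For $y\in\mathbb R^N$, define
$$\Psi(y)=f(y_N-X_{v_N})\cdots f(y_1-X_{v_1})\psi_0,\qquad\tilde\Psi(y)=f(y_N-\tilde X_{v_N})\cdots f(y_1-\tilde X_{v_1})\tilde\psi .$$
The function $\|\Psi(y)\|^2/|\mu|$ is the density of $(\langle v_j,x\rangle+\zeta_j)_j$, where $x\sim\mu/|\mu|$ and the $\zeta_j$ are independent with density $f^2$.

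The inverse Fourier transform of $\tilde\Psi-\Psi$ is $\prod_j\phi(t_j)$ times the vector in (10). By Plancherel's theorem, $\|\tilde\Psi-\Psi\|_{L^2}\le e^{-n}$. So the probability densities proportional to $\|\tilde\Psi\|^2$ and $\|\Psi\|^2$ are within total variation distance $2e^{-n}/\sqrt{|\mu|}\le e^{-n/2}$.

We sample from the first density one coordinate at a time, using $\int f(y-X)^2dy=I$ for Hermitian $X$. Start with $u=\tilde\psi$. At step $j$, draw $y_j$ with density proportional to $\|f(y_j-\tilde X_{v_j})u\|^2$. This is an explicit mixture of at most $n$ translates of $f^2$. Then replace $u$ by $f(y_j-\tilde X_{v_j})u$.

Output $\sum_jy_jb_j$. Up to the total variation error above, this has the law of $x+\zeta$ with $\zeta=\sum_j\zeta_jb_j$. The vector $\zeta$ is centered and has covariance $(\pi/(2\tau))^2S_L^{-1}$. Therefore
$$\mathbb E\|\zeta\|_1\le\frac{\pi\omega_L}{2\tau}\le\frac{\pi W}{2\tau}.\qquad∎$$

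## B Missing Details from Section 5

### B.1 Proof of Lemma 5.2

Let $M=\int xx^\top d\vartheta$. Let $H$ consist of $d$ columns of a Hadamard matrix of order $d'\in[d,2d)$, and call its rows $h_i$. The queries $(h_i\pm h_j)/2$ determine $h_i^\top Mh_j$ to within $2\xi$. So $HMH^\top$ is known to within $2d'\xi$ in operator norm. Since $H^\top H=d'I$, we obtain a symmetric matrix $M'$ with $\|M'-M\|\le2\xi$.

Let $E$ be spanned by the top $\min(k,d)$ eigenvectors of $M'$. The matrix $M$ has rank at most $k$. By Weyl's inequality, $(I-\Pi)M(I-\Pi)\preceq4\xi I$. Therefore
$$\int\|x-\Pi x\|_1^2\,d\vartheta\le4kd\xi\le4kc^k\epsilon^2. \tag{11}$$

For $\Phi$ we use the theorem of Cohen and Peng [CP]. Given a subspace of $\mathbb R^d$ of dimension at most $k$, their polynomial-time algorithm selects $O(k\log k)$ rescaled coordinates. With probability $0.999$, these preserve the $\ell_1$ norm on the whole subspace to within a factor $2$. This proves part 1.

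Given $r\in[-1,1]^N$, the functional $x\mapsto\langle r,\Phi x\rangle$ has norm at most $1$ on $(E,\ell_1)$. By Hahn–Banach, it is represented by some $\bar r\in[-1,1]^d$, which a linear program finds. Query $\bar r$, apply Lemma 4.1, and scale the result by $1/\epsilon$ to obtain $\nu_r$.

We first compare $\nu_r$ with the law of $\langle\bar r,x\rangle/\epsilon$. Since $\xi\le c^k(k\epsilon)^K$, we have $\xi'^{1/K}=O(\sqrt c\,k\epsilon)$. By Lemma 4.2, the two laws are within $O(\sqrt c\,k^2)$ in $\operatorname{Tran}_2$. By (1) with $T=1000/\epsilon$, their Fourier transforms differ by at most $(O(\sqrt c))^K$ for $|t|\le1000$.

Finally, $\mu_r$ is the law of $\langle\bar r,\Pi x\rangle/\epsilon$. By (11), it is within $2\sqrt k\,c^{k/2}$ of the law of $\langle\bar r,x\rangle/\epsilon$ in $\operatorname{Tran}_2$. For $|t|\le1000$, the Fourier transform changes by at most $1000$ times this amount. Both conditions of a line oracle hold when $c$ is small enough. ∎

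### B.2 Proof of Lemma 5.3

Apply Lemma 5.1 with $\delta=n^2$. It gives $r$, $\nu_0$ and a coupling of $x\sim\mu$ and $y\sim\nu_0$ such that $\mathbb E\|x-y\|_1^2\le\Delta^2$, where $\Delta=6N\Lambda n^2$. Set
$$\sigma=k^2\Lambda\Delta^2,\qquad\varrho=6k\sigma\Lambda .$$

**The pieces.** Call a spike of $\nu_0$ *heavy* if its weight is at least $2\Delta^2/\sigma^2$. Let $\nu_{\rm light}$ be the restriction of $\nu_0$ to the other spikes. Let $J$ range over the components of the union of the intervals $[\langle r,y\rangle-2\sigma,\langle r,y\rangle+2\sigma]$ over heavy $y$. Each $J$ has length at most $4k\sigma$. Let $m_J$ be the total weight of the heavy spikes that project into $J$, and let $c_J$ be one of them. Write $J^{-t}$ for $J$ shortened by $t$ at each end.

Draw a period $\Omega$ uniformly from $[\Omega_0,2\Omega_0]$, where $\Omega_0=12000k^3\sigma$. Let $\tilde\chi_J$ be the indicator of $J^{-\sigma/2}+\Omega\mathbb Z$ convolved with the normal density of variance $n$. Define $\chi_J$ to be $1$ on $J^{-\sigma}$, $0$ outside $J$, and $\tilde\chi_J$ elsewhere. Set $d\mu_J=\chi_J(\langle r,x\rangle)\,d\mu$.

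**Part 1.** We have $\Pr[\|x-y\|_1>\sigma]\le\Delta^2/\sigma^2$. So every heavy spike has $\mu$-mass at least $\Delta^2/\sigma^2$ within distance $\sigma$. This mass projects into the corresponding $J^{-\sigma}$, so $|\mu_J|\ge\Delta^2/\sigma^2$. By (2), the spikes of $\mu_J$ together with the heavy spikes over $J$ form a set of diameter at most $\varrho$.

**Part 2.** Suppose a spike of $\mu$ projects to distance $u$ from the midpoint of $J$. If its projection lies in $J\pm m\Omega$ with $m\ge1$, then $u/(3\Omega_0)\le m\le2u/\Omega_0$. For each such $m$, the period is confined to an interval of length $|J|/m$. The probability of this event is therefore at most $3|J|/\Omega_0$. By a union bound, with probability $0.999$ it occurs for no spike and no $J$.

In that case $|\chi_J-\tilde\chi_J|\le2e^{-\sigma^2/(8n)}$ at every projected spike. The Fourier coefficient $\alpha_t$ of $\tilde\chi_J$ at $t\in(2\pi/\Omega)\mathbb Z$ satisfies $|\alpha_t|\le e^{-nt^2/2}$. Hence
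$$\Big|\hat\mu_J(z)-\sum_{|t|\le500}\alpha_t\,\hat\mu(z+tr)\Big|\le e^{-51n}.$$
The sum has $n^{O(1)}$ terms, and the line oracle evaluates each to within $e^{-51n}$.

**Part 3.** Let $B$ be the event that $y$ is not heavy or $\|x-y\|_1>\sigma$. Then $\Pr[B]\le3k\Delta^2/\sigma^2$. Let $\mu^\circ$ be the law of the point that equals $y$ on $B$ and $x$ off $B$. By Cauchy–Schwarz,
$$\operatorname{Tran}(\mu,\mu^\circ)\le\Delta\sqrt{\Pr[B]}\le1 .$$

Splitting according to the value of $y$ gives $\mu^\circ=\nu_{\rm light}+\sum_J\mu_J^\circ$. Here $|\mu_J^\circ|=m_J$, and $\mu_J^\circ$ is supported on the set of diameter $\varrho$ from Part 1.

Off $B$, the value $\chi_J(\langle r,x\rangle)$ equals the indicator that $y$ projects into $J$. So the total variation norms satisfy $\sum_J\|\mu_J^\circ-\mu_J\|_{TV}\le2\Pr[B]$. Rescaling each $\mu_J$ to mass $m_J$ at most doubles this sum. The remaining transportation cost is at most $4\varrho\Pr[B]\le72$. ∎

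## C Proof of Theorem 2.2

The first construction is the standard moment-matching pair obtained from a finite difference (compare [RSS, WY]). The second adapts the usual lower bound for mean estimation from statistical queries (see [FGV]).

**Part 1.** For $0\le j\le K$, give weight $\binom Kj2^{1-K}$ to the point $(2j\epsilon,1-2j\epsilon,0,\dots,0)$. The even indices and the odd indices form two $k$-spike mixtures at distance at least $4\epsilon$. Their difference is a $K$th finite difference, so all moments of degree less than $K$ agree. In any query, the $K$th moments differ by at most
$$2^{1-K}K!\,(4\epsilon)^K\le(4k\epsilon)^K.$$
The same answers are thus valid for both mixtures, and no output is within $\epsilon$ of both.

**Part 2.** Let $d'=2\lfloor d/2\rfloor\ge2d/3$, and let $u$ be the uniform distribution on the first $d'$ coordinates. On these coordinates, let $v$ consist of $d'/2$ independent random pairs $\pm(1,-1)$. Let $\vartheta_v$ put mass $\frac12$ on each of $u\pm3\epsilon v/d'$. Then $\operatorname{Tran}(\vartheta_v,\delta_u)=3\epsilon$.

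Run the algorithm with the exact answers for $\delta_u$. Its queries are independent of $v$. By Hoeffding's inequality, with probability at least $0.9$ they all satisfy $\langle r,v\rangle^2\le4d'\log(20q)$. By Taylor's theorem, the queried moments of $\vartheta_v$ and $\delta_u$ then differ by at most
$$\frac{K^2}2\cdot\frac{9\epsilon^2\langle r,v\rangle^2}{d'^2}\le\frac{108k^2\epsilon^2\log(20q)}d\le\xi .$$
On input $\vartheta_v$, the adversary gives the answers for $\delta_u$ whenever they are valid. If the algorithm succeeds on $\delta_u$ with probability $2/3$, it therefore fails on some $\vartheta_v$ with probability at least $2/3-0.1>1/3$. ∎
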